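\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\spn}{span}

\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}
\algrenewcommand\algorithmicensure{\textbf{Postcondition:}}

\title{Simpler search for tensor decomposition over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang showed that for a concise tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ over a finite field and a threshold $R\ge n_0$, a decomposition of rank $R$ can be found or ruled out in $O^*(|\F|^{\min\{R,\ \sum_{d\ge 2}n_d\}+(R-n_0)\sum_{d\ge 1}n_d})$ time and polynomial space. We give a short, self-contained proof. Earlier proofs obtain the minimum in the exponent by choosing between two different search procedures. Ours has one procedure, which enumerates the image of a linear map from a space of dimension at most $R$ to a space of dimension $\sum_{d\ge 2}n_d$. It needs no case distinction, no rank-one test, and no change of basis of $T$.
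\end{abstract}

\section{Introduction}

Let $T\in\F^{n_0\times\dots\times n_{D-1}}$ be a tensor with $D\ge 2$ axes over a field $\F$. A \textit{rank-$R$ canonical polyadic decomposition (CPD)} of $T$ is an expression
\[T=\sum_{0\le r<R}a_{0,r}\otimes\dots\otimes a_{D-1,r},\qquad a_{d,r}\in\F^{n_d},\]
in which zero summands are allowed. The least possible $R$ is the \textit{rank} of $T$. Short CPDs encode fast bilinear algorithms, such as Strassen's for matrix multiplication \cite{strassen}, so one wants methods that either find a short CPD or prove that there is none.

\begin{problem}
\label{cpd}
The input is a tensor $T$ over a finite field $\F$ and an integer $R$. Output a rank-$R$ CPD of $T$, or report correctly that $T$ has none.
\end{problem}

The problem is NP-hard \cite{hastad}, and trying every CPD means trying $|\F|^{R\sum_d n_d}$ candidates. The main theorem of Yang \cite[Theorem 1]{yang-faster} lowers this exponent for \textit{concise} tensors, meaning those whose slices along each axis are linearly independent.

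\begin{theorem}[Yang]
\label{thm:main}
For concise $T\in\F^{n_0\times\dots\times n_{D-1}}$ and $R\ge n_0$, Problem \ref{cpd} has a deterministic algorithm using
\[O^*\left(|\F|^{\min\{R,\ \sum_{d\ge 2}n_d\}+(R-n_0)\sum_{d\ge 1}n_d}\right)\]
time and $O^*(1)$ space.
\end{theorem}

As in the overhead stated in \cite{yang-faster}, $O^*$ hides one factor of the input size $\prod_d n_d$ and a polynomial in $n_0,\dots,n_{D-1},D,R,|\F|$. If $R<n_0$, a concise $T$ has no rank-$R$ CPD (Section \ref{conciseness}).

This paper gives a simpler proof of Theorem \ref{thm:main}. A known reduction leaves the following task: given a space $W$ of $n_1\times\dots\times n_{D-1}$ tensors with $\dim W\le R$, find the span of its rank-one members. Once all factors but the first are fixed, this is linear algebra. Our observation is that those factors can be read off by a \textit{linear} map, namely by taking the fibers through one entry. It therefore suffices to enumerate the image of $W$ under a few such maps. The term $\min\{R,\ \sum_{d\ge2}n_d\}$ then appears because the rank of a linear map is at most the dimension of either side.

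We do not treat the separate refinement for $D=3$ in \cite[Theorem 2]{yang-faster}.

\subsection{Prior work}
\label{prior-work}

The closest results, and what we take from each, are as follows.

\begin{itemize}
    \item Earlier proofs: Theorem \ref{thm:main} is proved in \cite{yang-faster}, again in \cite[Section 3.1]{yang-thesis}, and most briefly in \cite[Section 3]{yang-max}. All three change basis along axis 0 so that $n_0$ of the vectors $a_{0,r}$ become unit vectors, and guess the other summands on the remaining axes. They then search for the change of basis by one of two procedures:
    \begin{enumerate}
        \item list $|\F|^R$ linear combinations, and apply a subroutine that recognizes and factors rank-one tensors;
        \item list $|\F|^{\sum_{d\ge 2}n_d}$ tuples of factors, and solve a linear system for each.
    \end{enumerate}
    Neither procedure can be dropped from those proofs. For $R=n$, the first is too slow on $n\times n\times 2$ tensors and the second is too slow on $n\times n\times n\times n$ tensors. (For $D=3$ the second suffices.) We keep two of Yang's ideas: solving linearly for the axis-1 factor, and storing only independent solutions to save space.

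    \item Slice spaces: the description of rank by the span of the slices is classical \cite[Proposition 14.45]{bcs}. For bilinear maps, Barbulescu, Detrey, Estibals and Zimmermann \cite{bdez} turned it into a search that enlarges this span by rank-one matrices and asks whether the result has a rank-one basis. Lemma \ref{extend} is their reduction, and it replaces Yang's change of basis. Covanov \cite{covanov} adds pruning to their search. Wang \cite[Section 3.2]{wang} searches the quotient by the slice span, and also groups rank-one matrices into linear families with a common factor.

    \item Cross sampling: it is well known that a rank-one tensor is determined by its fibers through a nonzero entry. This is the simplest case of cross methods for tensor completion; see, e.g., Zhang \cite{zhang}. Lemma \ref{fiber} is a form of this fact.
\end{itemize}

The step that we have not seen elsewhere is to apply the fiber map to the whole space $W$ and enumerate its image. This one step replaces both procedures above, the choice between them, and the rank-one subroutine. The proof below relies on none of the cited results.

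\subsection{Notation}

\begin{itemize}
    \item $V:=\F^{n_1\times\dots\times n_{D-1}}$, with axes numbered $1,\dots,D-1$. A \textit{position} is an index tuple $p=(p_1,\dots,p_{D-1})$.

    \item A tensor in $V$ is \textit{simple} if it has the form $x_1\otimes\dots\otimes x_{D-1}$. The zero tensor is simple.

    \item The \textit{axis-$d$ fiber} of $X\in V$ through $p$ is the vector $X_{p_1,\dots,p_{d-1},\,:\,,p_{d+1},\dots,p_{D-1}}\in\F^{n_d}$, obtained by letting only the index on axis $d$ vary.

    \item The \textit{pivots} of a subspace $W\subseteq V$ are the $\dim W$ positions of the leading ones in its reduced row echelon basis, with tensors written as rows. The entries of $X\in W$ at the pivots are its coordinates in that basis, so a nonzero $X\in W$ is nonzero at some pivot.
\end{itemize}

\section{Conciseness and slices}
\label{conciseness}

Let $T_i:=T_{i,:,\dots,:}\in V$ for $0\le i<n_0$, and let $S$ be the span of these slices. Conciseness gives $\dim S=n_0$, and we use it for nothing else.

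For vectors $a_r\in\F^{n_0}$ and tensors $X_r\in V$, comparing slices shows that
\begin{equation}
\label{eq:slices}
T=\sum_r a_r\otimes X_r
\quad\Longleftrightarrow\quad
T_i=\sum_r (a_r)_i\,X_r\ \text{ for all } i.
\end{equation}
Hence $T$ has a rank-$R$ CPD exactly when $S$ lies in the span of at most $R$ simple tensors, which forces $R\ge n_0$. Given such tensors with their factors, we obtain the CPD by solving the linear system \eqref{eq:slices} for the $a_r$ and padding with zero summands. Moreover, only $R-n_0$ of the tensors are needed to determine their span.

\begin{lemma}
\label{extend}
If the concise tensor $T$ has a rank-$R$ CPD, then there are simple $Y_1,\dots,Y_{R-n_0}\in V$ such that $S+\spn(Y_1,\dots,Y_{R-n_0})$ is spanned by simple tensors.
\end{lemma}
\begin{proof}
By \eqref{eq:slices}, some space $W\supseteq S$ is spanned by $R$ simple tensors. Their images span $W/S$, which has dimension at most $R-n_0$. Choose at most $R-n_0$ of them whose images still span $W/S$, and pad the list with zeros.
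\end{proof}

\section{Algorithm}

\subsection{Reading factors from fibers}

For $u=(u_2,\dots,u_{D-1})\in\bigoplus_{d\ge 2}\F^{n_d}$, let
\[L(u):=\{a\otimes u_2\otimes\dots\otimes u_{D-1}\ :\ a\in\F^{n_1}\}.\]
This is a linear subspace of $V$, and all of its members are simple. For a position $p$, let
\[\varphi_p:V\to\bigoplus_{d\ge 2}\F^{n_d}\]
send a tensor to its fibers through $p$ along the axes $2,\dots,D-1$. The map $\varphi_p$ only copies entries, so it is linear.

\begin{lemma}
\label{fiber}
If $X\in V$ is simple and $X_p\ne 0$, then $X\in L(\varphi_p(X))$.
\end{lemma}
\begin{proof}
Write $X=x_1\otimes\dots\otimes x_{D-1}$. Its axis-$d$ fiber through $p$ is a multiple $\lambda_d x_d$, and $\lambda_d\ne0$ because the fiber contains the entry $X_p$. Thus $X=a\otimes\lambda_2x_2\otimes\dots\otimes\lambda_{D-1}x_{D-1}$ with $a=(\lambda_2\cdots\lambda_{D-1})^{-1}x_1$.
\end{proof}

\subsection{The search}

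Algorithm \ref{alg:main} guesses the space $W$ of Lemma \ref{extend}, then uses Lemma \ref{fiber} to collect simple tensors in $W$.

\begin{algorithm}[ht]
    \caption{Search through fiber images}
    \label{alg:main}
    \begin{algorithmic}[1]
        \Require{$T$ is concise with slice span $S$, and $R\ge n_0$}
        \Ensure{the output is a rank-$R$ CPD of $T$, or null if there is none}
        \For{simple $Y_1,\dots,Y_{R-n_0}\in V$, listed by their factors}\label{line:guess}
            \State $W\gets S+\spn(Y_1,\dots,Y_{R-n_0})$;\quad $B\gets\emptyset$
            \For{each pivot $p$ of $W$ and each $u\in\varphi_p(W)$}\label{line:image}
                \For{each $X$ in a basis of $W\cap L(u)$}\label{line:meet}
                    \State add $X$ to $B$ if $X\notin\spn B$
                \EndFor
            \EndFor
            \If{$S\subseteq\spn B$}\label{line:test}
                \State \Return the CPD obtained from $B$ by \eqref{eq:slices}
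            \EndIf
        \EndFor
        \State \Return null
    \end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Correctness.} The set $B$ always consists of linearly independent simple tensors in $W$, so $|B|\le\dim W\le R$. Any CPD returned is therefore a rank-$R$ CPD of $T$.

Conversely, suppose that $T$ has such a CPD. By Lemma \ref{extend}, some choice in line \ref{line:guess} gives a space $W$ spanned by simple tensors. Let $X\in W$ be simple and nonzero, and take a pivot $p$ with $X_p\ne 0$. Line \ref{line:image} visits $u=\varphi_p(X)$, and $X\in W\cap L(u)$ by Lemma \ref{fiber}, so from then on $X\in\spn B$. Hence $\spn B=W\supseteq S$ at line \ref{line:test}, and a CPD is returned.

\textit{Time.} Line \ref{line:guess} has $|\F|^{(R-n_0)\sum_{d\ge1}n_d}$ choices. Each $W$ has at most $R$ pivots, and since $\varphi_p$ is linear,
\[\dim\varphi_p(W)\le\min\Big\{R,\ \sum_{d\ge2}n_d\Big\}.\]
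We list $\varphi_p(W)$ without repetition by applying $\varphi_p$ to the $R$ generators of $W$, extracting a basis, and running through its linear combinations. The total number of visits to line \ref{line:meet} is thus within the claimed bound.

In line \ref{line:meet}, we equate $a\otimes u_2\otimes\dots\otimes u_{D-1}$ with a combination of the generators of $W$. This is a linear system in $a$ and the $R$ coefficients, and solving it gives each $X$ already in factored form. Every step is therefore Gaussian elimination on $O(R+n_1)$ vectors of length $\prod_{d\ge1}n_d$ or $\sum_{d\ge2}n_d$, and takes $O^*(1)$ time.

\textit{Space.} We store only the current loop variables, the current bases, the set $B$ with its factors, and one linear system.
\end{proof}

\begin{remark}
The image $\varphi_p(W)$ can be much smaller than both lists in Section \ref{prior-work}. Take $T=\sum_{0\le i<n}e_i^{\otimes D}$, where the $e_i$ are the unit vectors of $\F^n$, with $D\ge3$ and $R=n$. Then $W=S$, the pivots are the positions $(i,\dots,i)$, and the corresponding image is the line spanned by $(e_i,\dots,e_i)$. Line \ref{line:image} visits $n|\F|$ pairs, while each of those lists has at least $|\F|^n$ members.
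\end{remark}

\section{Conclusion}

Theorem \ref{thm:main} follows from extending a basis of the slice span and bounding the rank of one linear map. The resulting algorithm has Gaussian elimination as its only subroutine. It uses conciseness only along axis 0, and does not need the side lengths to be sorted.

We have not implemented the algorithm and make no claim about its speed in practice. Its worst-case exponent is the same as Yang's. For large $R$ that exponent is dominated by the guess in line \ref{line:guess}, and it would be interesting to know whether fiber images can also restrict this guess.

\end{document}
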